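# How Far Is the Sinkhorn Divergence from a Discrepancy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the cost $|x-y|$, the Sinkhorn divergence $S_\varepsilon$ tends to half the squared discrepancy of the distance kernel, $S_\infty$, as $\varepsilon\to\infty$. We ask whether the two are already comparable for fixed $\varepsilon$. On every compact subset of $\mathbb R^d$, we show that $S_\infty\le S_\varepsilon\le\Lambda S_\infty$ for all pairs of probability measures, and that the growth of the best constant $\Lambda$ with $d$ undergoes a phase transition. On the unit ball, $\log\Lambda$ has order $d$ for $\varepsilon<2/\pi$ and order $d^{1/3}$ for $\varepsilon>2/\pi$. No sets of diameter two have larger orders. On the unit sphere, $\Lambda$ is bounded independently of $d$ if and only if $\varepsilon>\frac2\pi\sqrt{\sqrt2-1}$, and it grows exponentially below this value. In the exponential regimes, no other discrepancy avoids exponential growth.

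## 1 Introduction

Discrepancies and Sinkhorn divergences both serve as objectives for approximating a measure by simpler ones, for instance in dithering [19]. For the cost $|x-y|$, the Sinkhorn divergence $S_\varepsilon$ connects the Wasserstein-1 distance at $\varepsilon=0$ with
$$S_\infty(\mu,\nu)=-\frac12\int_{\mathbb X^2}|x-y|\,\mathrm d(\mu-\nu)(x)\,\mathrm d(\mu-\nu)(y),$$
see [4]. Neumayer and Steidl [10] followed the optimal potentials along this path. After comparing dithering results for several parameters, they recommended using either $\varepsilon\approx1$ or the discrepancy itself.

Such limit theorems concern a fixed pair of measures. In dithering, however, both objectives are driven to zero, and it is their ratio that decides whether one can replace the other. We therefore study
$$\Lambda_\varepsilon(\mathbb X):=\sup\Bigl\{\frac{S_\varepsilon(\mu,\nu)}{S_\infty(\mu,\nu)}:\ \mu,\nu\in\mathcal P(\mathbb X),\ \mu\ne\nu\Bigr\}$$
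for compact $\mathbb X\subset\mathbb R^d$. Is this number finite, and from which $\varepsilon$ on does $S_\varepsilon$ behave like a discrepancy in high dimensions?

The ratio is always at least one (Proposition 3.2), and $\Lambda_\varepsilon(\mathbb X)$ is always finite (Proposition 4.2). Our main results, Propositions 5.2, 5.4, 6.1 and 6.3, concern the dimension. Set
$$\varepsilon_*:=\frac2\pi\sqrt{\sqrt2-1}\approx0.41 .$$
For fixed $\varepsilon$ and $d\to\infty$, the order of $\log\Lambda_\varepsilon(\mathbb X)$ is as follows.

| | $\varepsilon<\varepsilon_*$ | $\varepsilon_*<\varepsilon<2/\pi$ | $\varepsilon>2/\pi$ |
|---|---|---|---|
| unit sphere $\mathbb S^{d-1}$ | $\Theta(d)$ | $O(1)$ | $O(1)$ |
| unit ball $\mathbb B^d$ | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d^{1/3})$ |
| supremum over $\operatorname{diam}\mathbb X=2$ | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d^{1/3})$ |

By scaling, the universal threshold is $\operatorname{diam}(\mathbb X)/\pi$. Both thresholds mark the appearance of complex zeros of averages of the kernel $e^{-|x-y|/\varepsilon}$.

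The closest comparisons known to us are local or involve reweighted measures. Feydy et al. [4] bound $S_\varepsilon$ from below by a squared kernel distance between the measures multiplied by their exponentiated self-potentials. Lavenant et al. [7] compute the Hessian of $S_\varepsilon$ and prove that the induced geodesic distance is equivalent to that reweighted distance. For the quadratic cost, Kokot and Luedtke [6] approximate $S_\varepsilon$ near a fixed measure by a squared discrepancy. Like these authors, we work with the exponentiated potentials in the space of the Gibbs kernel.

For smooth costs, Sobolev bounds on the potentials and their stability with respect to a discrepancy were obtained in [5, 8], with constants depending on $d$. The dimension-free estimates in [14] concern random samples. We have found neither the finiteness of $\Lambda_\varepsilon(\mathbb X)$ nor any entry of the table in the literature.

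Section 2 collects the facts on kernels and regularized transport that we need. In Section 3, we reduce the problem to division by kernel means. Section 4 contains bounds valid for all $\varepsilon$ and a consequence for dithering. The upper bounds above the thresholds are proved in Section 5, and the matching lower bounds in Section 6. Section 7 lists what remains open.

## 2 Preliminaries

**Conventions.** We write $\mathcal P(\mathbb X)$ for the Borel probability measures on $\mathbb X$ and $\mathcal M_0(\mathbb X)$ for the finite signed measures of total mass zero. The measure with density $1/u$ with respect to $\eta$ is denoted by $\eta/u$. Since $\Lambda_{t\varepsilon}(t\mathbb X+x)=\Lambda_\varepsilon(\mathbb X)$, we assume throughout that
$$\operatorname{diam}\mathbb X=2,\qquad \mathbb X\subset2\mathbb B^d .$$
Unless stated otherwise, $c,C>0$ denote changing constants that **depend only on $\varepsilon$**, and not on $d$, $\mathbb X$ or the measures.

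**Kernels.** For a positive definite kernel $K$, let $H_K$ be its complex reproducing kernel Hilbert space, with norm $\|\cdot\|_K$. The norm belonging to the restriction of $K$ to $\mathbb X$ is $\|\cdot\|_{K,\mathbb X}\le\|\cdot\|_K$. The kernel mean $K\eta:=\int K(\cdot,y)\,\mathrm d\eta(y)$ satisfies $\langle F,K\eta\rangle_K=\int F\,\mathrm d\eta$.

We write $K\preceq L$ if $L-K$ is positive definite. Recall that $\|F\|_K\le a$ if and only if $F(x)\overline{F(y)}\preceq a^2K(x,y)$. The following rules are standard [1, 11].

- **(K1)** If $K\preceq a^2L$, then $\|F\|_L\le a\|F\|_K$.
- **(K2)** The order $\preceq$ is preserved under multiplication by positive definite kernels, and $\|FG\|_{KL}\le\|F\|_K\|G\|_L$.
- **(K3)** Multiplication by $F$ maps $H_K$ to $H_L$ with norm at most $a$ if and only if $F(x)\overline{F(y)}K\preceq a^2L$. The multipliers of $H_K$ form a commutative Banach algebra $\operatorname{Mult}(K)$, and $\|F\|_{\operatorname{Mult}(KL)}\le\|F\|_{\operatorname{Mult}(K)}$.
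- **(K4)** If $K=\int K_t\,q(t)\,\mathrm dt$ with $q>0$ and $F=\int F_t\,\mathrm dt$ pointwise, then $\|F\|_K^2\le\int\|F_t\|_{K_t}^2\,q(t)^{-1}\mathrm dt$. The same holds for sums.

With $g_t(x,y):=e^{-t|x-y|^2}$, we have the classical representations [16]
$$|x-y|=\int_0^\infty\frac{1-g_t(x,y)}{2\sqrt\pi\,t^{3/2}}\,\mathrm dt,\tag{2.1}$$
$$k(x,y):=e^{-|x-y|/\varepsilon}=\int_0^\infty g_t(x,y)\ell_\varepsilon(t)\,\mathrm dt,\qquad \ell_\varepsilon(t):=\frac{e^{-1/(4\varepsilon^2t)}}{2\sqrt\pi\,\varepsilon\,t^{3/2}}.\tag{2.2}$$
On $\mathbb X^2$ it holds $\kappa\le k\le1$, where $\kappa:=e^{-2/\varepsilon}$.

**Discrepancy.** For $\xi\in\mathcal M_0(\mathbb X)$ and $G\in C(\mathbb X)$, let
$$\mathscr D(\xi)^2:=-\int_{\mathbb X^2}|x-y|\,\mathrm d(\xi\otimes\xi),\qquad [G]_{\mathbb X}:=\sup_{\mathscr D(\xi)\le1}\Bigl|\int_{\mathbb X}G\,\mathrm d\xi\Bigr| .$$
Thus $S_\infty(\mu,\nu)=\frac12\mathscr D(\mu-\nu)^2$. Consider $\Phi(x):=e^{\mathrm i\langle x,\cdot\rangle}-1$ in $L^2(\mathbb R^d,\gamma_d|\omega|^{-d-1}\mathrm d\omega)$, with $\gamma_d$ chosen such that $\|\Phi(x)-\Phi(y)\|^2=2|x-y|$. The inner products $\langle\Phi(x),\Phi(y)\rangle$ are real, and $\mathscr D(\xi)=\|\int\Phi\,\mathrm d\xi\|$.

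**Regularized optimal transport.** The following can be found in [4, 10]. For $\mu,\nu\in\mathcal P(\mathbb X)$,
$$\begin{aligned}\mathrm{OT}_\varepsilon(\mu,\nu)&:=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|\,\mathrm d\pi+\varepsilon\,\mathrm{KL}(\pi,\mu\otimes\nu)\\&=\max_{\varphi,\psi\in C(\mathbb X)}\int\varphi\,\mathrm d\mu+\int\psi\,\mathrm d\nu-\varepsilon\int\bigl(e^{(\varphi(x)+\psi(y))/\varepsilon}k(x,y)-1\bigr)\mathrm d(\mu\otimes\nu),\end{aligned}\tag{2.3}$$
where $\Pi(\mu,\nu)$ is the set of couplings, and
$$S_\varepsilon(\mu,\nu):=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$
There are positive continuous functions $u,v$ with
$$u=k(\nu/v),\qquad v=k(\mu/u)\qquad\text{on }\mathbb X,\tag{2.4}$$
and for $\mu=\nu$ one can take $u=v$. For every such solution, $\hat\varphi_\varepsilon=-\varepsilon\log u$ and $\hat\psi_\varepsilon=-\varepsilon\log v$ are optimal in (2.3), and the last integral in (2.3) vanishes.

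## 3 Sinkhorn divergence and kernel means

In this section, we show that $\Lambda_\varepsilon(\mathbb X)$ is governed by
$$M_\varepsilon(\mathbb X):=\sup_{\alpha\in\mathcal P(\mathbb X)}\ \sup_{\mathscr D(\xi)\le1}\Bigl\|k\Bigl(\frac{\xi}{k\alpha}\Bigr)\Bigr\|_k=\sup_{\alpha\in\mathcal P(\mathbb X)}\ \sup_{\|F\|_k\le1}\Bigl[\frac F{k\alpha}\Bigr]_{\mathbb X}.\tag{3.1}$$
For fixed $\xi$, the norm in (3.1) is weakly continuous in $\alpha$, since weak convergence of $\alpha$ implies uniform convergence of $k\alpha$. In particular, finitely supported $\alpha$ suffice.

**Lemma 3.1.** *Let $\mu,\nu\in\mathcal P(\mathbb X)$ and $\xi:=\mu-\nu$.*

i) *It holds*
$$S_\varepsilon(\mu,\nu)\le C\sup\bigl\{\|k(\xi/k\alpha)\|_k^2:\ \alpha\in\mathcal P(\mathbb X),\ \alpha\le C(\mu+\nu)\bigr\}.$$

ii) *If $\mu=(k\alpha)\,\alpha/\|k\alpha\|_k^2$ with $\alpha\in\mathcal P(\mathbb X)$, then $\|k(\xi/k\alpha)\|_k^2\le CS_\varepsilon(\mu,\nu)$.*

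*Proof.* i) Rescale a solution of (2.4) such that $u(x_0)=v(x_0)$ at some $x_0\in\mathbb X$. Let $a$ and $b$ be the masses of $\mu/u$ and $\nu/v$. Then $\kappa b\le u\le b$ and $\kappa a\le v\le a$. The normalization gives $\kappa\le a/b\le\kappa^{-1}$, and $\int u\,\mathrm d(\mu/u)=1$ gives $1\le ab\le\kappa^{-1}$. Hence $a,b,u,v$ all lie between $c$ and $C$.

Since (2.4) holds on all of $\mathbb X$, the last integral in (2.3) also vanishes when $(\hat\varphi_\varepsilon,\hat\psi_\varepsilon)$ is inserted into the dual problems for $(\mu,\mu)$ and $(\nu,\nu)$. With $u_t:=(1-t)u+tv$, this yields
$$2S_\varepsilon(\mu,\nu)\le\int(\hat\varphi_\varepsilon-\hat\psi_\varepsilon)\,\mathrm d\xi=\varepsilon\int_0^1\!\!\int\frac{v-u}{u_t}\,\mathrm d\xi\,\mathrm dt\le\varepsilon\|v-u\|_k\sup_{t}\|k(\xi/u_t)\|_k .$$
Each $u_t$ equals $s\,k\alpha$ for some $s\in[c,C]$ and a probability measure $\alpha\le C(\mu+\nu)$. It remains to show $\|v-u\|_k\le C\|k(\xi/u)\|_k$.

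For $r:=v/u-1$, the system (2.4) gives
$$v-u=k(\xi/u)+k(r\nu/v).\tag{3.2}$$
Thus $r=k(\xi/u)/u+Pr$, where $Pr:=k(r\nu/v)/u$ is a Markov operator. Its transition probabilities dominate $\kappa$ times the probability measure $\nu/(bv)$, so it contracts oscillations by the factor $1-\kappa$. As $r(x_0)=0$, we obtain
$$\|r\|_\infty\le\operatorname{osc}r\le\kappa^{-1}\operatorname{osc}\bigl(k(\xi/u)/u\bigr)\le C\|k(\xi/u)\|_k .$$
Since $\|k(r\nu/v)\|_k\le b\|r\|_\infty$, the claim follows from (3.2).

ii) Now let $u:=k\alpha/\|k\alpha\|_k$, which solves $u=k(\mu/u)$, and let $v=k(\nu/v)$. Both functions have norm one in $H_k$ and lie between $c$ and $C$ on $\mathbb X$. Inserting $(-\varepsilon\log u,-\varepsilon\log v)$ into (2.3) gives the bound of [4],
$$S_\varepsilon(\mu,\nu)\ge\varepsilon\bigl(1-\langle u,v\rangle_k\bigr)=\tfrac\varepsilon2\|u-v\|_k^2 .\tag{3.3}$$
Moreover, $k(\xi/u)=u-v+k\bigl(\frac{u-v}{uv}\nu\bigr)$ has norm at most $C\|u-v\|_k$. Since $\kappa\le\|k\alpha\|_k^2\le1$, the assertion follows. ∎

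Part i) of the next proposition combines the embedding $\Phi$ with the known splitting of the means for quadratic costs, see [7, Sec. 5.3].

**Proposition 3.2.**

i) *It holds $S_\infty\le S_\varepsilon$.*

ii) *It holds $cM_\varepsilon(\mathbb X)^2\le\Lambda_\varepsilon(\mathbb X)\le CM_\varepsilon(\mathbb X)^2$.*

*Proof.* i) Let $\Phi_\mu:=\Phi-\int\Phi\,\mathrm d\mu$. Every $\pi\in\Pi(\mu,\nu)$ satisfies
$$\int|x-y|\,\mathrm d\pi=S_\infty(\mu,\nu)+\tfrac12\int\|\Phi_\mu(x)-\Phi_\nu(y)\|^2\,\mathrm d\pi .$$
As $\Phi$ is injective, $S_\varepsilon-S_\infty$ is the Sinkhorn divergence of the compactly supported measures $(\Phi_\mu)_\#\mu$ and $(\Phi_\nu)_\#\nu$ for half the squared Hilbert distance. This is non-negative by the argument for (3.3), which only needs a positive definite Gibbs kernel.

ii) The upper bound is Lemma 3.1 i). For the lower bound, fix $\xi\in\mathcal M_0(\mathbb X)$. By continuity, it suffices to consider $\alpha$ with $\alpha\ge t|\xi|$ for some $t>0$. Define $\mu$ as in Lemma 3.1 ii). For small $\tau>0$ we have $\mu-\tau\xi\in\mathcal P(\mathbb X)$ and
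$$\tau^2\|k(\xi/k\alpha)\|_k^2\le CS_\varepsilon(\mu,\mu-\tau\xi).\tag{3.4}$$
The right-hand side is at most $C\Lambda_\varepsilon(\mathbb X)\tau^2\mathscr D(\xi)^2$. ∎

## 4 Arbitrary regularization

To estimate (3.1), we use a function algebra whose constants do not depend on $d$. Let
$$Q(x,y):=1+\sqrt{|x-y|^2+1}-|x-y|=1+\int_0^\infty g_t(x,y)q(t)\,\mathrm dt,\qquad q(t):=\frac{1-e^{-t}}{2\sqrt\pi\,t^{3/2}} .$$
The probability density $q$ is decreasing, so that $(q*q)(t)\le2q(t/2)\le2^{5/2}q(t)$. Consequently,
$$Q^2\preceq8Q,\qquad\|FG\|_{Q,\mathbb X}\le3\|F\|_{Q,\mathbb X}\|G\|_{Q,\mathbb X},\qquad\|1\|_Q\le1,\tag{4.1}$$
and the product estimate also holds on $\mathbb R^d$. By (2.1), we have $\|Q\xi\|_Q\le\mathscr D(\xi)$, hence $[G]_{\mathbb X}\le\|G\|_{Q,\mathbb X}$. Further, $\ell_\varepsilon\le Cq$ implies $k\preceq CQ$. Together, these facts give
$$\|k(\xi/k\alpha)\|_k\le C\,\|1/k\alpha\|_{Q,\mathbb X}\,\mathscr D(\xi).\tag{4.2}$$

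**Lemma 4.1.** *Let $0<\delta<\kappa$, and let $f$ be holomorphic with $|f|\le1$ on the complex $\delta$-neighborhood of $[\kappa,1]$. Let $G$ be real-valued with $\|G\|_k\le1$ and $G(\mathbb X)\subset[\kappa,1]$. Then $\|f\circ G\|_{Q,\mathbb X}\le C^d$, where $C$ depends only on $\varepsilon$ and $\delta$.*

*Proof.* Extending $G$ to $\mathbb R^{d+1}$ with the same norm if necessary, we assume $d=2m-1$. The Fourier transform of $e^{-|x|/\varepsilon}$ is a positive multiple of $(1+\varepsilon^2|\omega|^2)^{-m}$. Therefore
$$\|F\|_k^2=\sum_{|\beta|\le m}w_\beta\|\partial^\beta F\|_{L^2}^2\tag{4.3}$$
with positive weights $w_\beta$, whose values will not matter.

Convolve the indicator function of the real $\delta/4$-neighborhood of $[\kappa,1]$ with $m$ mollifiers of radius $\delta/(4m)$. The resulting cutoff $\vartheta$ equals one on $[\kappa,1]$ and satisfies $|\vartheta^{(j)}|\le(Cm)^j$ for $j\le m$. By Cauchy's estimates, Leibniz' rule and $m^j/j!\le e^m$, the function $h:=\vartheta f$ fulfills
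$$h(0)=0,\qquad A:=\max_{j\le m}\|h^{(j)}\|_\infty/j!\le C^m .$$

Suppose first that $G$ is a real Schwartz function with $\|G\|_k\le1$, so that $|G|\le1$. For $1\le|\beta|\le m$, Taylor expansion of $h$ at $G(x)$ gives
$$\partial^\beta(h\circ G)(x)=\sum_{j=1}^m\frac{h^{(j)}(G(x))}{j!}\sum_{l=1}^j\binom jl(-G(x))^{j-l}\,\partial^\beta(G^l)(x).$$
Hence $|\partial^\beta(h\circ G)|\le2^{m+1}A\sum_{l=1}^m|\partial^\beta(G^l)|$. This also holds for $\beta=0$, because $h(0)=0$. From $\ell_{\varepsilon/2}\le2\ell_\varepsilon$ we get $k^2\preceq2k$ and $\|G^l\|_k\le2^{(l-1)/2}$. Now (4.3) and Minkowski's inequality imply $\|h\circ G\|_k\le2^{2m+1}A$.

The bound extends to general $G$ by density, since balls in $H_k$ are closed under pointwise limits. Finally, use $k\preceq CQ$. ∎

**Proposition 4.2.** *For every $\varepsilon>0$, it holds $\Lambda_\varepsilon(\mathbb X)\le e^{Cd}$.*

*Proof.* Apply Lemma 4.1 with $G=k\alpha$, $\delta=\kappa/2$ and $f(t)=\kappa/(2t)$. Then use (4.2) and Proposition 3.2. ∎

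Thus, within any class of approximating measures, a minimizer of either objective is optimal for the other up to the factor $\Lambda_\varepsilon(\mathbb X)$. Approximation rates carry over as well.

**Corollary 4.3.** *Let $\mu\in\mathcal P(\mathbb X)$ have connected support. Assume that $\mu(B_r(x))$ is comparable to $r^\beta$ for some $\beta\in(0,d]$, uniformly for $x\in\operatorname{supp}\mu$ and small $r$. Then, for every $\varepsilon>0$,*
$$\min_{x_1,\dots,x_N\in\mathbb X}S_\varepsilon\Bigl(\mu,\frac1N\sum_{j=1}^N\delta_{x_j}\Bigr)=\Theta\bigl(N^{-1-1/\beta}\bigr),\qquad N\to\infty .$$

*Proof.* For $S_\infty$, this is [3, Thm. 1.1] with exponent one. Apply Propositions 3.2 i) and 4.2. ∎

For radial functions, the exponential bound can be improved. This is where the exponent $1/3$ enters.

**Lemma 4.4.** *Let $E$ be entire with $|E(w)|\le Ce^{C\sqrt{|w|}}$. Then $\|E(|\cdot|^2)\|_{Q,\mathbb X}\le e^{Cd^{1/3}}$. In particular, $\|e^{|\cdot|/\varepsilon}\|_{Q,\mathbb X}\le e^{Cd^{1/3}}$.*

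*Proof.* Write $E(s/(1-s))=\sum_jE_js^j$ for $|s|<1$. For $j\ge1$, Cauchy's estimate on $|s|=1-\frac12j^{-2/3}$ gives $|E_j|\le e^{Cj^{1/3}}$. With $\lambda(x):=|x|^2/(1+|x|^2)$, we have $E(|x|^2)=\sum_jE_j\lambda(x)^j$. We bound $\lambda^j$ in two ways.

The Laguerre polynomial $\mathsf L_n$ has Laplace transform $(s-1)^n/s^{n+1}$ and satisfies $|\mathsf L_n(t)|\le e^{t/2}$ for $t\ge0$, see [18, (7.21.3)]. Hence
$$1-\lambda^j=\sum_{n<j}\lambda^n(1-\lambda)=\int_0^\infty g_t(\cdot,0)\,e^{-t}\sum_{n<j}\mathsf L_n(t)\,\mathrm dt,$$
and (K4) yields $\|\lambda^j\|_Q\le Cj$ for $j\ge1$.

On the other hand, $\lambda=f_0\circ k(\cdot,0)$ with $f_0(t):=\varepsilon^2\log^2t/(1+\varepsilon^2\log^2t)$. We have $|f_0|\le4/5$ on $[\kappa,1]$, hence $|f_0|\le9/10$ on a complex neighborhood. Lemma 4.1 for $(10f_0/9)^j$ gives $\|\lambda^j\|_{Q,\mathbb X}\le C^d(9/10)^j$.

We use the first bound for $j\le Ad$ and the second for $j>Ad$. If $A=A(\varepsilon)$ is large, the second part of the series is bounded by $C$, while the first is at most $e^{Cd^{1/3}}$. The last claim follows from $e^{|x|/\varepsilon}=2\cosh(|x|/\varepsilon)-k(x,0)$. ∎

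## 5 Strong regularization

An average of exponentials cannot vanish if their arguments lie in an interval of length less than $\pi$. This observation is familiar from zero-free regions of partition functions [2]. Combined with Maurey's sampling argument, it gives uniform bounds for inverses.

**Lemma 5.1.** *Let $\mathcal B_i$, $i\in J$, be commutative unital complex Banach algebras, and let $\mathcal B$ be the algebra of bounded families $(F_i)_{i\in J}$ with the supremum norm. Let $A_i\subset\mathcal B_i$ be uniformly bounded sets, and put $A:=\prod_iA_i\subset\mathcal B$. Assume:*

a) *There are Hilbert spaces $\mathcal H_i\subset\mathcal B_i$ and $C_0>0$ with $\|\cdot\|_{\mathcal B_i}\le C_0\|\cdot\|_{\mathcal H_i}$ and $\|e^a\|_{\mathcal H_i}\le C_0$ for all $i\in J$, $a\in A_i$.*

b) *There is $\theta<\pi$ with $|\operatorname{Im}\chi(a-a')|\le\theta$ for all $a,a'\in A$ and all characters $\chi$ of $\mathcal B$.*

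*If each $U_i$ is a convex combination of elements of $\exp(A_i)$, then all $U_i$ are invertible and $\sup_i\|U_i^{-1}\|_{\mathcal B_i}<\infty$.*

*Proof.* By a) and Theorem A.2, every $U_i$ is within $C_0^2/\sqrt N$ of an average of $N$ elements of $\exp(A_i)$. Hence $U:=(U_i)_i$ belongs to the closed convex hull of $\exp(A)$ in $\mathcal B$.

Let $\chi$ be a character and $m:=\sup_{a\in A}\|a\|$. By b), the numbers $\chi(e^a)=e^{\chi(a)}$, $a\in A$, lie in a sector of opening $\theta$, and their moduli are at least $e^{-m}$. Projecting onto the bisector gives $|\chi(U)|\ge e^{-m}\cos(\theta/2)>0$. By Theorem A.1, $U$ is invertible in $\mathcal B$. ∎

**Spheres.** As in Schoenberg's work [17], we expand kernels in powers of the inner product. Define $b_n>0$ by
$$\sqrt{2-2s}=\sqrt2-\sum_{n\ge1}b_ns^n,\qquad|s|\le1,$$
so that $b_n=\Theta(n^{-3/2})$. All complex square roots below are principal.

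**Proposition 5.2.** *If $\varepsilon>\varepsilon_*$, then $\sup_d\Lambda_\varepsilon(\mathbb S^{d-1})<\infty$.*

*Proof.* Let $J$ consist of all pairs $i=(d,\alpha)$ with finitely supported $\alpha\in\mathcal P(\mathbb S^{d-1})$. Let $\mathcal H_i$ be the space of the kernel $Q$ on $\mathbb S^{d-1}$, and let $\mathcal B_i$ be its multiplier algebra. By (4.1), the two coincide, and their norms agree up to a factor three. Set
$$A_i:=\{-|\cdot-y|/\varepsilon:\ y\in\mathbb S^{d-1}\},\qquad U_i:=k\alpha .$$
Condition a) holds because $k\preceq CQ$. By Lemma 5.1, (4.2) and Proposition 3.2, it remains to check that the $A_i$ are uniformly bounded and satisfy b).

On the sphere,
$$Q(x,x')=1+\sqrt3-\sqrt2+\sum_{n\ge1}b_n\bigl(1-(2/3)^{n-1/2}\bigr)\langle x,x'\rangle^n\succeq\frac16\sum_{n\ge1}b_n\langle x,x'\rangle^n .$$
For $y\in\mathbb C^d$, let $p_y(x):=\sum_jx_jy_j$. Then (K1), (K2) and (K4) give
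$$\Bigl\|\sum_{n\ge1}a_np_y^n\Bigr\|_{\mathcal H_i}^2\le6\sum_{n\ge1}\frac{|a_n|^2|y|^{2n}}{b_n}.\tag{5.1}$$
For real unit vectors $y$, the series $|\cdot-y|=\sqrt2-\sum b_np_y^n$ therefore converges in $\mathcal H_i$, uniformly in $y$ and $i$. In particular, the $A_i$ are uniformly bounded.

Let $\chi$ be a character of $\mathcal B$. For a bounded family of complex vectors $\mathbf y=(y_i)_i$, put $p_{\mathbf y}:=(p_{y_i})_i$. By (5.1),
$$|\chi(p_{\mathbf y})|\le\lim_n\|p_{\mathbf y}^n\|^{1/n}\le\sup_i|y_i| .$$
Now take two families $\mathbf y,\mathbf y'$ of real unit vectors, and set $z:=\chi(p_{\mathbf y})$, $z':=\chi(p_{\mathbf y'})$. Since $y_i+y_i'\perp y_i-y_i'$, the vectors $\zeta(y_i+y_i')+\zeta'(y_i-y_i')$ have length two whenever $|\zeta|=|\zeta'|=1$. Hence
$$|z+z'|+|z-z'|\le2.\tag{5.2}$$
By the series above, $\chi$ maps the two families of distance functions to $\sqrt{2-2z}$ and $\sqrt{2-2z'}$. Let $\Delta$ be the difference and $\Sigma$ the sum of these numbers. We claim that $|\operatorname{Im}\Delta|\le\pi\varepsilon_*$, which gives b) with $\theta=\pi\varepsilon_*/\varepsilon$.

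Inequality (5.2) reads
$$|8-\Delta^2-\Sigma^2|+2|\Delta||\Sigma|\le8 .$$
Both roots have arguments in $[-\pi/4,\pi/4]$. Therefore $|\Delta|\le|\Sigma|$, and consequently $|\Delta|\le2$. With $t:=|8-\Delta^2|^{1/2}$, we have
$$8\ge\bigl|t^2-|\Sigma|^2\bigr|+2|\Delta||\Sigma|\ge2|\Delta|t .$$
The last step is clear if $|\Sigma|\ge t$, and otherwise follows from $t+|\Sigma|\ge2|\Delta|$.

Put $\rho:=|\Delta|^2$ and $\tau:=(\operatorname{Im}\Delta)^2$, where we may assume $0<\tau\le\rho\le4$. Since $t^4=(8-\rho)^2+32\tau$, we obtain
$$32\tau\le256\rho^{-2}-(8-\rho)^2 .$$
The right-hand side decreases on $(0,4]$, because $\rho^3(8-\rho)\le256$ there. Replacing $\rho$ by $\tau$ gives $\tau(8+\tau)\le16$, that is, $\tau\le4(\sqrt2-1)=\pi^2\varepsilon_*^2$. ∎

**General sets.** Let $\varepsilon>2/\pi$, and fix $\sigma=\sigma(\varepsilon)>0$ with $2+6\sigma<\pi\varepsilon$. On $\mathbb R^d$, define
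$$Q_\sigma(x,x'):=Q(x/\sigma,x'/\sigma),\qquad R(x,x'):=(|x-x'|^2+2\sigma^2)^{-3},\qquad K:=Q_\sigma R .$$
The kernels $Q_\sigma-1$ and $R$ are mixtures of the $g_t$ with densities $\sigma^2q(\sigma^2t)$ and $\frac12t^2e^{-2\sigma^2t}$. Comparing these with $q$ and using (4.1), we get
$$cQ\preceq Q_\sigma\preceq CQ,\qquad K\preceq CQ.\tag{5.3}$$

**Lemma 5.3.** *Let $h_y(x):=|x-y|-|x|$.*

i) *For all $y,y'\in\mathbb R^d$, it holds $\|h_y-h_{y'}\|_{\operatorname{Mult}(K)}\le|y-y'|+6\sigma$.*

ii) *There is a positive definite kernel $L$ with $LK\preceq CK$ and $\|h_y\|_L\le C$ for all $|y|\le2$.*

*Proof.* i) As $K$ is invariant under rigid motions, we assume $y'=0$ and $y=be_1$ with $b>0$. On the Siegel domain $\Omega:=\{(z,w)\in\mathbb C^2:\operatorname{Re}w>|z|^2\}$, consider
$$\Delta(z,w):=\sqrt{w-2bz+b^2}-\sqrt w=\frac{b(b-2z)}{\sqrt{w-2bz+b^2}+\sqrt w}.$$
The radicands have real parts greater than $|z-b|^2$ and $|z|^2$. Since $\operatorname{Re}\sqrt\zeta\ge\sqrt{\operatorname{Re}\zeta}$, the denominator has real part greater than $|z-b|+|z|\ge|b-2z|$. Thus $\Delta$ is holomorphic with $|\Delta|\le b$.

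It follows that $\Delta$ is a multiplier of norm at most $b$ on the Bergman space of $\Omega$. The kernel of this space is a positive multiple of $\varrho^{-3}$, where $\varrho:=w+\overline{w'}-2z\overline{z'}$.

Write $x=(x_1,\tilde x)$, substitute $z=x_1$, $w=|x|^2+\sigma^2$, and do the same for $x'$. Then
$$R=(\varrho-2\langle\tilde x,\tilde x'\rangle)^{-3}=\varrho^{-3}\sum_{n\ge0}\binom{n+2}2\Bigl(\frac{2\langle\tilde x,\tilde x'\rangle}{\varrho}\Bigr)^n .$$
The series converges since $\varrho>|\tilde x|^2+|\tilde x'|^2$. It is positive definite, because $\varrho^{-1}=\int_0^\infty e^{-tw}e^{-tw'}e^{2tzz'}\mathrm dt$ is. By (K3), the function $\tilde h(x):=\Delta(x_1,|x|^2+\sigma^2)$ has norm at most $b$ in $\operatorname{Mult}(K)$.

Finally,
$$\tilde h-h_y=\sigma\bigl(Q_\sigma(\cdot,y)-Q_\sigma(\cdot,0)\bigr).$$
This function has norm at most $\sqrt2\sigma$ in $H_{Q_\sigma}$. By $Q_\sigma^2\preceq8Q_\sigma$ and (K3), its norm in $\operatorname{Mult}(K)$ is at most $6\sigma$.

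ii) We keep the abbreviations $w=|x|^2+\sigma^2$ and $w'=|x'|^2+\sigma^2$, and set
$$L:=Q_\sigma+L_1,\qquad L_1(x,x'):=\frac{\langle x,x'\rangle}{\sqrt{ww'}} .$$
For $n\ge3$, the kernel $(\zeta+\overline{\zeta'})^{-n}$ belongs to the weighted Bergman space on $\operatorname{Re}\zeta>0$ with squared norm $\frac{n-1}\pi\int|F|^2(2\operatorname{Re}\zeta)^{n-2}\mathrm dA$. Multiplication by $\zeta^{-1/2}$ maps the $n$-th of these spaces into the next with squared norm at most $2n/(n-1)\le3$. By (K3),
$$(ww')^{-1/2}(w+w')^{-n}\preceq3(w+w')^{-n-1}.$$
Applying this termwise to
$$R=\sum_{n\ge0}\binom{n+2}2(2\langle x,x'\rangle)^n(w+w')^{-n-3}$$
gives $L_1R\preceq\frac32R$. Hence $LK\preceq10K$.

The function $\langle x,y\rangle/\sqrt w$ has norm at most $|y|$ in $H_{L_1}$. Further, (2.1) shows that
$$h_y(x)+\frac{\langle x,y\rangle}{\sqrt w}=\int_0^\infty\frac{F_t(x)}{2\sqrt\pi\,t^{3/2}}\,\mathrm dt,\qquad F_t:=\Gamma_t(0)-\Gamma_t(1)+e^{-t\sigma^2}\Gamma_t'(0),$$
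where $\Gamma_t(s):=g_t(\cdot,sy)$. In $H_{g_t}$, this curve satisfies
$$\|\Gamma_t\|=1,\qquad\|\Gamma_t'\|^2=2t|y|^2,\qquad\|\Gamma_t''\|^2=12t^2|y|^4 .$$
Taylor's formula for $t\le1$ and the triangle inequality for $t>1$ give $\|F_t\|_{g_t}\le C\min(t,1)$. Since $\int_0^\infty\min(t,1)^2t^{-3}q(t)^{-1}\mathrm dt<\infty$, rule (K4) bounds the above integral in $H_Q$. By (5.3), it is also bounded in $H_{Q_\sigma}$. ∎

**Proposition 5.4.** *If $\varepsilon>2/\pi$, then $\Lambda_\varepsilon(\mathbb X)\le e^{Cd^{1/3}}$ for all compact $\mathbb X\subset\mathbb R^d$ of diameter two.*

*Proof.* Let $J$ consist of all triples $i=(d,\mathbb X,\alpha)$ with $\mathbb X$ as in Section 2 and finitely supported $\alpha\in\mathcal P(\mathbb X)$. We apply Lemma 5.1 with
$$\mathcal B_i:=\operatorname{Mult}(K),\quad\mathcal H_i:=H_{\exp(L)},\quad A_i:=\{-h_y/\varepsilon:y\in\mathbb X\},\quad U_i:=e^{|\cdot|/\varepsilon}k\alpha .$$
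Lemma 5.3 ii) gives $\exp(L)K\preceq e^CK$ and $\|h_y^n\|_{\exp(L)}\le\sqrt{n!}\,C^n$. Summing the exponential series, we obtain a). By Lemma 5.3 i), the $A_i$ are uniformly bounded, and b) holds with $\theta=(2+6\sigma)/\varepsilon$.

Consequently, $\|1/U_i\|_{\operatorname{Mult}(K)}\le C$. Since $\|R(\cdot,0)\|_K\le C$ by (K2), it follows from (5.3) that $\|R(\cdot,0)/U_i\|_Q\le C$. Now write
$$\frac1{k\alpha(x)}=\frac{R(x,0)}{U_i(x)}\,(|x|^2+2\sigma^2)^3\,e^{|x|/\varepsilon}.$$
Lemma 4.4 and (4.1) give $\|1/k\alpha\|_{Q,\mathbb X}\le e^{Cd^{1/3}}$. We conclude by (4.2) and Proposition 3.2. ∎

## 6 Lower bounds

In high dimensions, a bound on $[G]_{\mathbb X}$ forces averages of $G$ to behave like holomorphic functions, even far from $\mathbb X$. This is related to Lévy's observation that Brownian motion indexed by a Hilbert space has analytic spherical averages, see [9]. We need two quantitative statements of this type. The first shows that the exponent $1/3$ is optimal.

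**Proposition 6.1.** *For every $\varepsilon>0$ and all sufficiently large $d$, it holds $\Lambda_\varepsilon(\mathbb B^d)\ge e^{cd^{1/3}}$.*

*Proof.* By (2.2) and (K4), the function $F:=e^{-4|\cdot|/(5\varepsilon)}$ satisfies $\|F\|_k^2\le\int\ell_{5\varepsilon/4}^2/\ell_\varepsilon\,\mathrm dt$. This integral is finite, since $2(4/5)^2>1$. With $a:=1/(5\varepsilon)$, the choice $\alpha=\delta_0$ in (3.1) gives
$$m:=[e^{a|\cdot|}]_{\mathbb B^d}\le CM_\varepsilon(\mathbb B^d).$$
By Riesz' theorem, there is $f$ in the closed real span of $\Phi(\mathbb B^d)$ with $\|f\|=m$ such that $G:=1+\langle\Phi(\cdot),f\rangle$ equals $e^{a|\cdot|}$ on $\mathbb B^d$. On all of $\mathbb R^d$, we have $|G(x)|\le1+m\sqrt{2|x|}$.

Let $Z\sim\mathcal N(0,I/d)$. For $\operatorname{Re}w>0$, define $\Psi(w):=e^{-w|\cdot|^2/(2d)}-1$ and
$$G_1(w):=1+\langle\Psi(w),f\rangle,\qquad G_2(w):=\mathbb E\bigl[e^{a\sqrt w|Z|}1_{\{|Z|\le2\}}\bigr].$$
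For real $w$, we have $\Psi(w)=\mathbb E\,\Phi(\sqrt wZ)$. Thus $G_1(w)=\mathbb E\,G(\sqrt wZ)$ and $\|\Psi(w)\|\le\sqrt2w^{1/4}$. For $\operatorname{Re}\zeta\ge0$, it holds $|1-e^{-\zeta}|\le\min(2,|\zeta|)\le3(1-e^{-|\zeta|})$. Therefore $G_1$ is holomorphic, with
$$|G_1(w)|\le1+5m|w|^{1/4}.$$
It follows that $H(w):=(G_1(w)-G_2(w))e^{-2a\sqrt w}$ is holomorphic and bounded by $C(1+m)$ on the right half-plane.

For $0<w\le1/4$, only the event $|Z|>2$ contributes to $G_1-G_2$. Its probability is at most $e^{-d/2}$, so Schwarz' inequality gives $|H(w)|\le(1+m)e^{-d/4}$. By Theorem A.3, we obtain for $w\ge1$ that
$$G_2(w)\le C(1+m)\bigl(w^{1/4}+e^{2a\sqrt w-d/(8\pi w)}\bigr).$$
For large $d$, we also have $\mathbb P(1/2\le|Z|\le2)\ge1/2$, hence $G_2(w)\ge\frac12e^{a\sqrt w/2}$. The choice $w=(d/(16\pi a))^{2/3}$ yields $m\ge e^{cd^{1/3}}$. Proposition 3.2 completes the proof. ∎

For the second statement, let $z,w$ be holomorphic near the closed unit disc and real on $[-1,1]$, with
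$$\operatorname{Re}w(s)>|z(s)|^2,\qquad|s|\le1.\tag{6.1}$$
For $s\in[-1,1]$, let $\mu_s$ be the uniform distribution on the sphere
$$\{x\in\mathbb R^d:\ x_1=z(s),\ |x|^2=w(s)\}.$$

**Lemma 6.2.** *Let $G\in C(\mathbb X)$. Assume that $\mu_s\in\mathcal P(\mathbb X)$ and $\int G\,\mathrm d\mu_s=\sum_ja_js^j$ for real $s$ near zero. Then*
$$|a_j|\le C[G]_{\mathbb X}\qquad\text{for }1\le j\le\eta d,$$
*where $\eta,C>0$ depend only on $z$ and $w$.*

*Proof.* All constants in this proof depend only on $z,w$. We take $\eta\le1/16$, so that $d\ge16$ and $(d-4)/2-2j\ge d/4$.

By (6.1), $r:=\sqrt{w-z^2}$ is holomorphic near the closed disc. The squared distance between independent samples of $\mu_s$ and $\mu_{s'}$ is distributed as
$$N_T(s,s'):=w(s)+w(s')-2z(s)z(s')-2T\,r(s)r(s').$$
Here $T$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. Its density is at most $\sqrt d\,(1-T^2)^{(d-4)/2}$. For $|T|<1$, let $B_j(T)$ be the coefficient of $(ss')^j$ in the expansion of $-\sqrt{N_T}$ at the origin.

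At points of $[-\frac12,\frac12]^2$, we have $N_T\ge2r(s)r(s')(1-T)\ge c(1-T^2)$. The functions $N_T$ are uniformly Lipschitz on the closed bidisc. Hence $\sqrt{N_T}$ is holomorphic and uniformly bounded on the bidisc of radius $c(1-T^2)$ around each such point. Cauchy's estimates give
$$\frac1{j!^2}\bigl|\partial_s^j\partial_{s'}^j\sqrt{N_T}\bigr|\le C\bigl(c(1-T^2)\bigr)^{-2j}\qquad\text{on }[-\tfrac12,\tfrac12]^2.\tag{6.2}$$
The right-hand side has finite expectation.

For small $h>0$, consider
$$\xi_h:=\frac1{j!\,h^j}\sum_{l=0}^j(-1)^{j-l}\binom jl\mu_{lh}\in\mathcal M_0(\mathbb X).$$
As $h\to0$, we have $\int G\,\mathrm d\xi_h\to a_j$. Difference quotients are averages of derivatives, so (6.2) and dominated convergence give $\mathscr D(\xi_h)^2\to\mathbb EB_j(T)$. Thus
$$|a_j|^2\le[G]_{\mathbb X}^2\;\mathbb EB_j(T).\tag{6.3}$$

By (6.1), $\operatorname{Re}N_0>0$ on the whole closed bidisc. By compactness, there is $\delta\in(0,1)$ such that the same holds for $N_T$ whenever $|T|\le\delta$. For these $T$, Cauchy's estimate gives $|B_j(T)|\le C$. The remaining part is controlled by (6.2):
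$$\mathbb E\bigl[|B_j(T)|1_{\{|T|>\delta\}}\bigr]\le C\sqrt d\,c^{-2j}(1-\delta^2)^{d/4}.\tag{6.4}$$
For sufficiently small $\eta$, this is bounded uniformly in $d$ and $j\le\eta d$. ∎

**Proposition 6.3.**

i) *If $\varepsilon<2/\pi$, then $\Lambda_\varepsilon(\mathbb B^d)\ge e^{cd}$ for all sufficiently large $d$.*

ii) *If $\varepsilon<\varepsilon_*$, then $\Lambda_\varepsilon(\mathbb S^{d-1})\ge e^{cd}$ for all sufficiently large $d$.*

iii) *It holds $\Lambda_{\varepsilon_*}(\mathbb S^{d-1})\to\infty$ as $d\to\infty$.*

*Proof.* In (3.1), choose $\alpha=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $F=\frac12(k(\cdot,e_1)-k(\cdot,-e_1))$. Then $[G]_{\mathbb X}\le M_\varepsilon(\mathbb X)$ for
$$G(x):=\frac{F(x)}{k\alpha(x)}=\tanh\frac{|x+e_1|-|x-e_1|}{2\varepsilon}.$$
For $z,w$ as in (6.1), we have
$$\int G\,\mathrm d\mu_s=f(s):=\tanh\frac{\Delta(s)}{2\varepsilon},\qquad\Delta:=\sqrt{w+2z+1}-\sqrt{w-2z+1}.$$
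The function $f$ is meromorphic near the closed unit disc and does not depend on $d$.

Suppose that $\Delta(s_0)=\mathrm i\pi\varepsilon$ for some $0<|s_0|<1$, so that $f$ has a pole at $s_0$. Choose a polynomial $P$ such that $Pf$ has a simple pole at $s_0$ and no other pole in the closed disc. The $n$-th Taylor coefficient of $Pf$ is $\beta s_0^{-n}+O(1)$ with $\beta\ne0$. It is also a fixed linear combination of the coefficients $a_{n-\deg P},\dots,a_n$ of $f$. Taking $n=\lfloor\eta d\rfloor$ in Lemma 6.2 gives $[G]_{\mathbb X}\ge e^{cd}$ for large $d$. By Proposition 3.2, parts i) and ii) follow once we find suitable $z$ and $w$.

i) For $p\in(0,1)$, let
$$w(s):=\frac{1-ps^2}{2(1+ps^2)},\qquad z(s):=\sqrt{\frac{1-p^2}2}\,\frac{ps}{1+ps^2}.$$
Condition (6.1) holds, since $\operatorname{Re}w(s)=(1-p^2|s|^4)/(2|1+ps^2|^2)$. As $w(0)=1/2$, the measures $\mu_s$ are supported in $\mathbb B^d$ for small $s$.

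On $\mathrm i[0,1]$, the function $w$ is real and $z$ is imaginary, so $\Delta$ is imaginary. With $W:=(1+p)/(2(1-p))$, its values at the endpoints are
$$\Delta(0)=0,\qquad\Delta(\mathrm i)=2\mathrm i\operatorname{Im}\sqrt{W+1+2\mathrm ip\sqrt W}.$$
The latter tends to $2\mathrm i$ as $p\to1$. Since $\pi\varepsilon<2$, the intermediate value theorem provides $s_0$ for $p$ close to one.

ii) Take $w(s):=1$ and $z(s):=ps$. Then $\Delta(\mathrm i)=2\mathrm i(\sqrt{1+p^2}-1)^{1/2}$ tends to $\mathrm i\pi\varepsilon_*$ as $p\to1$, and we conclude in the same way.

iii) Use $z,w$ from ii) with $p=1/2$. Then $a_j=p^j\tilde a_j$, where $\tilde a_j$ are the Taylor coefficients of
$$\tilde f(t):=\tanh\frac{\sqrt{2+2t}-\sqrt{2-2t}}{2\varepsilon_*}.$$
Fix $j\ge1$ and let $d\to\infty$. Then $T\to0$ in probability, and (6.4) shows that $\mathbb EB_j(T)\to B_j(0)=b_jp^{2j}$.

If $M_{\varepsilon_*}(\mathbb S^{d-1})$ were bounded along a subsequence, (6.3) would give $|\tilde a_j|\le C\sqrt{b_j}\to0$. This implies $(1-t)\tilde f(\mathrm it)\to0$ as $t\uparrow1$. But $\tilde f$ has a pole at $\mathrm i$, a contradiction. ∎

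One might hope that a kernel adapted to $\varepsilon$ gives a much better comparison than the distance kernel. In the exponential regimes, the next result rules this out.

**Corollary 6.4.** *Let $\mathcal N\colon\mathcal M_0(\mathbb X)\to[0,\infty)$ be any function, for example a squared discrepancy, such that*
$$\mathcal N(\mu-\nu)\le S_\varepsilon(\mu,\nu)\le\Lambda\,\mathcal N(\mu-\nu)\qquad\text{for all }\mu,\nu\in\mathcal P(\mathbb X).$$
*Then $\Lambda\ge e^{-Cd^{1/3}}\Lambda_\varepsilon(\mathbb X)$. In particular, $\Lambda$ grows at least exponentially in cases i) and ii) of Proposition 6.3.*

*Proof.* After a translation, we have $0\in\mathbb X$. Let $\xi,\alpha,\mu$ be as in (3.4), and set $\mu':=\tau|\xi|+(1-\tau|\xi|(\mathbb X))\delta_0$. For small $\tau>0$,
$$\tau^2\|k(\xi/k\alpha)\|_k^2\le C\Lambda\,\mathcal N(\tau\xi)\le C\Lambda\,S_\varepsilon(\mu',\mu'-\tau\xi).$$
Apply Lemma 3.1 i) to the right-hand side. The probability measures admitted in its supremum have mass $O(\tau)$ outside the origin. Dividing by $\tau^2$ and letting $\tau\to0$, we obtain
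$$\|k(\xi/k\alpha)\|_k^2\le C\Lambda\|k(\xi/k\delta_0)\|_k^2\le\Lambda e^{Cd^{1/3}}\mathscr D(\xi)^2$$
by (4.2) and Lemma 4.4. Now use Proposition 3.2. ∎

## 7 Conclusions

For the distance cost on a compact subset of $\mathbb R^d$, every Sinkhorn divergence with $\varepsilon>0$ is equivalent to the limiting squared discrepancy, so both have the same approximation rates. The worst-case constant is exponential in $d$ below $\operatorname{diam}(\mathbb X)/\pi$ and has size $\exp(\Theta(d^{1/3}))$ above it. For measures on the unit sphere, the equivalence is dimension-free exactly when $\varepsilon>\varepsilon_*$.

We have not determined the growth rates at the thresholds themselves. For the ball at $\varepsilon=2/\pi$, our results only place the order of $\log\Lambda_\varepsilon$ between $d^{1/3}$ and $d$. For the sphere at $\varepsilon_*$, they show divergence without giving its rate. Moreover, Lemma 5.1 provides no explicit constants, so their dependence on $\varepsilon$ near the thresholds remains open.

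## A Basic theorems

**Theorem A.1** (Gelfand, see [15, Ch. 11]). *The characters of a commutative unital complex Banach algebra have norm one. An element is invertible if and only if no character vanishes on it.*

**Theorem A.2** (Maurey, see [12]). *Let $U$ be a convex combination of vectors of norm at most $a$ in a Hilbert space. For every $N\in\mathbb N$, some average of $N$ of these vectors, with repetitions allowed, lies within $a/\sqrt N$ of $U$.*

The last statement is a special case of the two-constants theorem [13, Sec. 4.3]. The conformal map $w\mapsto\sqrt{w^2-1/16}$ shows that the slit $(0,1/4]$ in the right half-plane has harmonic measure $\frac2\pi\arcsin\frac1{4w}\ge\frac1{2\pi w}$ at $w>1/4$.

**Theorem A.3** (Two constants). *Let $H$ be holomorphic with $|H|\le A$ on $\operatorname{Re}w>0$, and let $|H|\le Ae^{-b}$ on $(0,1/4]$ for some $b\ge0$. Then $|H(w)|\le Ae^{-b/(2\pi w)}$ for all real $w\ge1$.*
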